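\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}

\title{Halfspace depth based inference with infinite dimensional responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample halfspace depth degenerates in infinite dimensional spaces. We show that the halfspace central regions of a Hilbert space valued response can nevertheless be estimated, in a regression setup with a covariate in a metric space. Under a continuity condition in the covariate, a relaxed sample depth estimates the depth and its regions consistently for every response distribution. For symmetric log-concave conditional distributions, with covariance of bounded trace and quantiles Lipschitz in the covariate, we find the minimax rate in the Hausdorff distance for every response dimension $p\le\infty$ and every covariate distribution. Without a covariate, this rate is $\min\{p^{1/4}n^{-1/2},n^{-2/5}\}$. In the same model, the diameter of a region is estimated at the rate of a real valued response, whatever the dimension. If the widest direction is unique, the conditional covariance is continuous and the neighborhood is suitably small, the estimated diameter is asymptotically normal. This yields a test of heteroscedasticity at finitely many covariate values that allows an unknown regression function.
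\end{abstract}

\section{Introduction}\label{sec:1}
The halfspace depth of a point (Tukey (1975)) is the smallest probability of a closed halfspace containing it, and its upper level sets are called central regions. Chowdhury and Chaudhuri (2017) used such regions to study the conditional distribution of a response in $\R^p$ given a covariate in a metric space. They measured the conditional spread by the diameter of a region, proved the consistency of their estimates, and proposed a permutation test of heteroscedasticity. They left open the case of an infinite dimensional response, pointing to the degeneracy of the halfspace depth as an obstacle.

That degeneracy was studied in Dutta et al.\ (2011), Kuelbs and Zinn (2013) and Chakraborty and Chaudhuri (2014). For an infinite dimensional Gaussian distribution, almost every point has depth zero, the sample depth is inconsistent, and the sample regions at levels above $1/n$ are empty. The usual remedy is to change the depth, for instance by restricting the halfspaces (Cuesta-Albertos and Nieto-Reyes (2008), Kuelbs and Zinn (2016), Yeon et al.\ (2023)) or by using the spatial depth (see Gnettner et al.\ (2026)).

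Our starting point is that a set of probability zero may have an informative shape and diameter. For a centered Gaussian distribution with covariance operator $\Sigma$, the region of depth at least $\alpha<1/2$ is the image under $\Sigma^{1/2}$ of a ball, so it determines the distribution. We therefore keep the halfspace depth unchanged, and ask how well its regions can be estimated without a Gaussian or elliptical model.

We first show that they can be estimated consistently for every distribution on a separable Hilbert space. Our main result concerns symmetric log-concave distributions whose covariance has trace at most one. For $n$ independent observations in dimension $p\le\infty$ and a fixed level $\alpha\in(0,1/2)$, the minimax error is of order
\[
\min\{p^{1/4}n^{-1/2},\,n^{-2/5}\}\ \text{ for the region},\qquad n^{-1/2}\ \text{ for its diameter}.
\]
Thus the dimension stops mattering once it exceeds $n^{2/5}$, and it never matters for the diameter. We prove these statements in the regression setup, for every covariate distribution, under a Lipschitz condition on the conditional quantiles.

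Earlier rates for halfspace regions are finite dimensional. Brunel (2019) obtained the rate $n^{-1/2}$ for regions containing a ball, with a bound that grows with $p$. Anderson and Rademacher (2020) treated symmetric log-concave distributions with a sample size growing with $p$. Minsker and Shen (2024) gave a bound in terms of the trace for the halfspace median of an elliptical distribution. Bartl and Mendelson (2023) bounded the empirical distribution functions of Gaussian projections uniformly over a set of directions, and the factor $p^{1/4}$ is implicit in their example of a spherical cap. We are not aware of an earlier dimension free minimax rate for the regions.

Section~\ref{sec:2} contains the definitions, and consistency is established in Section~\ref{sec:3}. The rate for the regions is derived in Section~\ref{sec:4}. The diameter and the test are studied in Section~\ref{sec:5}, and the rates are shown to be optimal in Section~\ref{sec:6}. Section~\ref{sec:7} has some concluding remarks. The theorems are proved in Section~\ref{sec:8}, and the lemmas in Appendix~\ref{sec:A}.

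\section{Conditional halfspace depth and central regions}\label{sec:2}
Let $Y$ take values in a real separable Hilbert space $\HH$ of dimension $p\in\{1,2,\ldots,\infty\}$, with unit sphere $\Sp$. Let $X$ take values in a complete separable metric space $(\mathcal C,d)$, and let $\mu(\cdot\,|\,x')$ be the conditional distribution of $Y$ given $X=x'$. We fix $x\in\mathcal C$, write $\mu=\mu(\cdot\,|\,x)$, and suppress $x$ in the notation. The conditional halfspace depth, its central regions and their diameters are
\[
\rho(y)=\inf_{u\in\Sp}\mu(\{v:\ip{u}{v-y}\ge0\}),\quad D(\alpha)=\{y:\rho(y)\ge\alpha\},\quad \Delta(\alpha)=\operatorname{diam}D(\alpha),
\]
with $\operatorname{diam}\emptyset=0$. We index the regions by depth, because their probability content may be zero. For a real response with a positive density, $\Delta(1/4)$ is the interquartile range. The Hausdorff distance is denoted by $d_H$.

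Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of $(X,Y)$. Let $k\in\{1,\ldots,n\}$, which may depend on the covariates. We retain the $k$ observations whose covariates are nearest to $x$, breaking ties by index. Let $r$ be the largest of their distances from $x$, and let $\mu_n$ be the empirical distribution of their responses. The problem without a covariate is the case $X\equiv x$, $k=n$, $r=0$.

The distribution function and the left continuous quantile function of $\ip{u}{\cdot}$ are denoted by $F(u,\cdot)$ and $Q(u,\cdot)$ under $\mu$, and by $F_n(u,\cdot)$ and $Q_n(u,\cdot)$ under $\mu_n$. We write $Q(u,\cdot\,|\,x')$ for the quantile function under $\mu(\cdot\,|\,x')$.

\section{Asymptotic consistency of a relaxed sample depth}\label{sec:3}
We enlarge each halfspace slightly, as in the margin bounds of classification theory (Koltchinskii and Panchenko (2002)). For $\eps_n>0$ depending only on the covariates, define
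\[
\rho_n(y)=\inf_{u\in\Sp}\mu_n(\{v:\ip{u}{v-y}\ge-\eps_n(1+\|v\|)\}),\qquad D_n(\alpha)=\{y:\rho_n(y)\ge\alpha-\eps_n\}.
\]
Let $\omega_n$ be the average, over the retained observations, of the bounded Lipschitz distance between $\mu(\cdot\,|\,X_i)$ and $\mu$.

\begin{theorem}\label{thm1}
Let $\mu$ be any Borel probability measure on $\HH$, and let $\alpha>0$. Suppose that $\eps_n\to0$ and $(k^{-1/2}+\omega_n)/\eps_n^2\to0$ almost surely.
\begin{enumerate}[label=(\alph*)]
\item $\rho_n(y)\stackrel{P}{\to}\rho(y)$ for every $y\in\HH$.
\item $D(\alpha)$ is compact. If it is nonempty, then $d_H(D_n(\alpha),D(\alpha))\stackrel{P}{\to}0$. If it is empty, then $\PP[D_n(\alpha)=\emptyset]\to1$.
\item If $\alpha^*=\sup\rho>0$, the set $D(\alpha^*)$ of halfspace medians is nonempty. If also $\rho_n(m_n)\ge\sup\rho_n-\eps_n$, then $\operatorname{dist}(m_n,D(\alpha^*))\stackrel{P}{\to}0$.
\end{enumerate}
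\end{theorem}

Without a covariate, $\eps_n=n^{-1/5}$ works for every distribution. Suppose next that $\mu(\cdot\,|\,x')$ is H\"older continuous at $x$ in the bounded Lipschitz distance, and that $k\to\infty$ and $r\to0$ almost surely. Then $\eps_n=k^{-1/5}+1/\log(2+1/r)$ works, whatever the H\"older exponent.

\section{Rate of convergence for the central regions}\label{sec:4}
From now on, we fix $\alpha\in(0,1/2)$ and write $q=1-\alpha$, $J=[\alpha/2,1-\alpha/2]$, $D=D(\alpha)$ and $\Delta=\Delta(\alpha)$. A distribution on $\HH$ is log-concave if each of its finite dimensional projections has a log-concave density on an affine subspace. We use the following conditions.
\begin{enumerate}[label=(A\arabic*),ref=(A\arabic*)]
\item\label{a1} Each $\mu(\cdot\,|\,x')$ is log-concave, and its covariance operator has trace at most $1$.
\item\label{a2} $|Q(u,t\,|\,x')-Q(u,t)|\le d(x',x)$ for all $u\in\Sp$, $t\in J$ and $x'\in\mathcal C$.
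\item\label{a3} $\mu$ is symmetric about its mean.
\end{enumerate}
Other trace bounds are covered by rescaling $Y$, and H\"older conditions by replacing $d$ with $Ld^\beta$, $0<\beta\le1$. Nothing is assumed about the decay of the eigenvalues beyond the trace bound. After such rescaling, the conditions hold for $Y=l(X)+s(X)G$, where $G$ is symmetric, log-concave and independent of $X$, the function $l$ is Lipschitz, and $s$ is real, bounded and Lipschitz. Here $G$ may be a Gaussian element, or a convergent orthogonal series with independent Laplace, logistic or uniform coefficients.

For real $k>0$, define
\[
\psi_p(k)=\min\{p^{1/4}k^{-1/2},\,k^{-2/5}\},
\]
and let $\psi_p(0)=\infty$. We estimate $Q(u,t)$ by an average of neighboring order statistics:
\[
T_n(u,t)=\frac1{2h}\int_{t-h}^{t+h}Q_n(u,t')\,dt',\qquad h=\frac\alpha4\sqrt{\psi_p(k)}.
\]
Let $\mathcal D(\eps)=\{y:\ip uy\le T_n(u,q)+\eps\text{ for all }u\in\Sp\}$. Let $\hat\eps$ be the infimum of those $\eps\ge0$ for which $\sup_{y\in\mathcal D(\eps)}\ip uy\ge T_n(u,q)-\eps$ for all $u\in\Sp$. Our estimate of $D$ is the convex set $\widehat D_n=\mathcal D(\hat\eps+1/k)$. Below, $\E_X$ is the expectation given the covariates.

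\begin{theorem}\label{thm2}
There is a constant $C$, depending only on $\alpha$, such that under \ref{a1} and \ref{a2}, for every $t\in[\alpha,1-\alpha]$,
\[
\E_X\Big[1\wedge\sup_{u\in\Sp}|T_n(u,t)-Q(u,t)|\Big]\le C(r+\psi_p(k)).
\]
If \ref{a3} also holds, then $\E_X[1\wedge d_H(\widehat D_n,D)]\le C(r+\psi_p(k))$.
\end{theorem}

In the proof for $p=\infty$, the averaging costs a bias of order $h^2$ and leaves a random error of order $(kh)^{-1/2}$, simultaneously in all directions. These are the orders familiar from density estimation on the line, and they explain the exponent $2/5$.

\section{Measure of conditional spread and a test of heteroscedasticity}\label{sec:5}
Let $R(u)=Q(u,q)-Q(u,\alpha)$ and $R_n(u)=Q_n(u,q)-Q_n(u,\alpha)$. Under \ref{a1} and \ref{a3}, $\Delta=\sup_{u\in\Sp}R(u)$; see \eqref{eq:support}. We estimate it, without averaging, by
\[
\widehat\Delta_n=\sup_{u\in\Sp}R_n(u).
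\]
This is a projection pursuit principal value in the sense of Li and Chen (1985). The consistency of such estimates for functional data was studied in Bali et al.\ (2011).

\begin{theorem}\label{thm3}
Under \ref{a1}, \ref{a2} and \ref{a3}, $\E_X[1\wedge|\widehat\Delta_n-\Delta|]\le C(r+k^{-1/2})$, where $C$ depends only on $\alpha$.
\end{theorem}

For the limit distribution, we need one more condition.
\begin{enumerate}[label=(A\arabic*),ref=(A\arabic*)]
\setcounter{enumi}{3}
\item\label{a4} $\Delta>0$, and $R$ attains its maximum on $\Sp$ at a single pair $\pm u_*$. The covariance operator of $\mu(\cdot\,|\,x')$ is continuous at $x$ in the trace norm.
\end{enumerate}
For a Gaussian $\mu$, the first part says that the largest eigenvalue is positive and simple. Let $u_n\in\Sp$ satisfy $R_n(u_n)\ge\widehat\Delta_n-1/k$. With $h'=\alpha k^{-1/4}/4$, and with $Q'$ denoting the derivative in the level, put
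\[
\tau^2=2\alpha(1-2\alpha)Q'(u_*,q)^2,\qquad
\hat\tau^2=2\alpha(1-2\alpha)\Big[\frac{Q_n(u_n,q+h')-Q_n(u_n,q-h')}{2h'}\Big]^2 .
\]

\begin{theorem}\label{thm4}
Suppose that \ref{a1}--\ref{a4} hold, and that $k\to\infty$ and $\sqrt k\,r\to0$ almost surely. Then, given almost every covariate sequence, $\sqrt k(\widehat\Delta_n-\Delta)\stackrel{d}{\to}N(0,\tau^2)$ and $\hat\tau^2\stackrel{P}{\to}\tau^2>0$.
\end{theorem}

If $x$ lies in the support of $X$, the largest $k$ with $kr\le1$ meets these requirements. To test that the spread is the same at distinct points $x_1,\ldots,x_m$, $m\ge2$, compute $k_j$, $\widehat\Delta_{n,j}$ and $\hat\tau_j$ at each $x_j$, and let
\[
\mathcal T_n=\min_{a\in\R}\sum_{j=1}^m k_j(\widehat\Delta_{n,j}-a)^2/\hat\tau_j^2 .
\]

\begin{corollary}\label{coro1}
Let the assumptions of Theorem~\ref{thm4} hold at each $x_j$. If the $m$ diameters are equal, then $\mathcal T_n\stackrel{d}{\to}\chi^2_{m-1}$. Otherwise, $\mathcal T_n\stackrel{P}{\to}\infty$.
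\end{corollary}

Permuting the responses, as in Chowdhury and Chaudhuri (2017), gives an exact level when $X$ and $Y$ are independent. Here, the center and the shape of the conditional distribution may vary under the null hypothesis.

\section{Optimality of the rates}\label{sec:6}
Fix any distribution of $X$, and let $\mathcal P$ be the class of conditional distributions satisfying \ref{a1}--\ref{a3}. With $\varphi(t)=\PP[d(X,x)\le t]$, define
\[
e_n(p)=1\wedge\inf_{t\ge0}\{t+\psi_p(n\varphi(t))\}.
\]

\begin{theorem}\label{thm5}
For every $n\ge1$, every $p\le\infty$ and every distribution of $X$,
\[
\inf_{\widetilde D}\sup_{\mathcal P}\E[1\wedge d_H(\widetilde D,D)]\asymp e_n(p),\qquad
\inf_{\widetilde\Delta}\sup_{\mathcal P}\E[1\wedge|\widetilde\Delta-\Delta|]\asymp e_n(1).
\]
The infima are over all estimates, and the implied constants depend only on $\alpha$. The rates are attained by $\widehat D_n$ with $k$ minimizing $r+\psi_p(k)$, and by $\widehat\Delta_n$ with $k$ minimizing $r+k^{-1/2}$.
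\end{theorem}

These choices of $k$ do not use the distribution of $X$. Without a covariate, $e_n(p)=\psi_p(n)$. If $p=\infty$ and $\varphi(t)\asymp t^\nu$ near zero, the two rates are $n^{-2/(5+2\nu)}$ and $n^{-1/(2+\nu)}$. If $-\log\varphi(t)\asymp t^{-\nu}$, as for many functional covariates, both are $(\log n)^{-1/\nu}$.

Symmetry cannot be dropped from the theorem, at least at levels near $1/2$. In particular, the convergence in Theorem~\ref{thm1} is not uniform over distributions.

\begin{proposition}\label{prop1}
Let $p=\infty$ and $X\equiv x$. There is $\alpha_0<1/2$ such that, for each $\alpha\in(\alpha_0,1/2)$, the minimax risk for $\Delta(\alpha)$ under \ref{a1} alone stays bounded away from zero as $n\to\infty$.
\end{proposition}

\section{Concluding remarks}\label{sec:7}
In infinite dimensions, the halfspace depth cannot rank typical observations, but its regions, its median and the associated measure of spread remain estimable. The first part of Theorem~\ref{thm2} needs no symmetry, so it also gives a rate for the skewness measure $\sup_u|Q(u,q)+Q(u,\alpha)-2Q(u,1/2)|$. Trimmed means are not considered, since they are undefined when a region has probability zero. We have not studied efficient computation of the estimates, nor rates outside the log-concave class.

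\section{Proofs and mathematical details}\label{sec:8}
Except in the proof of Theorem~\ref{thm5}, we condition on the covariates and call the retained responses $Y_1,\ldots,Y_k$. They are independent. Let $\bar\mu$ be the average of their distributions, with projected distribution and quantile functions $\bar F$ and $\bar Q$. Put $\nu_n=\mu_n-\bar\mu$ and $G_n=F_n-\bar F$. The letter $\zeta$ denotes a standard normal variable. Symmetrization and contraction are used as in Ledoux and Talagrand (1991, Lemma 6.3 and Theorem 4.12).

\begin{lemma}\label{lem1}
Let $\lambda_n\to\mu$ weakly, $0\le\eps_n\to0$ and $\alpha>0$. If
\[
\liminf_{n}\inf_{u\in\Sp}\lambda_n(\{v:\ip u{v-y_n}\ge-\eps_n(1+\|v\|)\})\ge\alpha,
\]
then a subsequence of $\{y_n\}$ converges in norm to a point of $D(\alpha)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Lemma~\ref{lem1}, with $\lambda_n=\mu$ and $\eps_n=0$, shows that $D(\alpha)$ is compact and that $D(\alpha^*)\ne\emptyset$ when $\alpha^*>0$. Fix $L$. For $u\in\Sp$ and $|z|\le L$, let
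\[
g_{u,z}(v)=1\wedge\Big(1+\frac{\ip uv-z}{\eps_n(1+\|v\|)}\Big)_+ .
\]
This function lies between the indicators of $\{\ip uv\ge z\}$ and of $\{\ip uv-z\ge-\eps_n(1+\|v\|)\}$. It is $(2+L)/\eps_n$-Lipschitz in $v$, so $|(\bar\mu-\mu)g_{u,z}|=O(\omega_n/\eps_n)$ uniformly. Symmetrization and contraction give $\E\sup_{u,z}|\nu_ng_{u,z}|=O(k^{-1/2}/\eps_n)$. Both bounds are $o(\eps_n)$. So, with probability tending to one,
\begin{equation}\label{eq:lowerdepth}
\rho_n(y)\ge\rho(y)-\eps_n\quad\text{for all }\|y\|\le L .
\end{equation}
Also, $\mu_ng\stackrel{P}{\to}\mu g$ for each bounded Lipschitz $g$, and countably many such functions determine weak convergence. Hence every subsequence has a further subsequence along which, almost surely, $\mu_n\to\mu$ weakly and \eqref{eq:lowerdepth} eventually holds for each integer $L$. It is enough to argue along this subsequence.

Lemma~\ref{lem1} with $y_n=y$ gives $\limsup\rho_n(y)\le\rho(y)$, which with \eqref{eq:lowerdepth} proves (a). By \eqref{eq:lowerdepth}, $D(\alpha)\subseteq D_n(\alpha)$ eventually. By Lemma~\ref{lem1}, points chosen from infinitely many of the sets $D_n(\alpha)$ have a limit point in $D(\alpha)$. This proves (b). Finally, $\rho_n(m_n)\ge\alpha^*-2\eps_n$ eventually, and Lemma~\ref{lem1} gives (c).
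\end{proof}

From here on, $c$ and $C$ are positive constants depending only on $\alpha$, and $a\lesssim b$ means $a\le Cb$. The next two lemmas are required for Theorem~\ref{thm2}.

\begin{lemma}\label{lem2}
Let $Z$ be real and log-concave, with standard deviation $s>0$ and quantile function $Q$. Its density is at most $1/s$. On $[\alpha/4,1-\alpha/4]$, we have $s\le Q'\le Cs$ and $|Q-\E Z|\le Cs$, and $Q'$ is $Cs$-Lipschitz.
\end{lemma}

For $b>0$, let $\chi(z)=1\wedge(1-z/b)_+$. Let $\ell(y)=(1+\|y\|^2)^{1/2}$. For $\theta=(u,z)\in\HH\times\R$ and $\eta\ge0$, define
\[
f_{\theta,\eta}(y)=\E\,\chi(\ip uy-z+\eta\ell(y)\zeta),\qquad\text{so that}\qquad \nu_nf_{\theta,0}=\frac1b\int_z^{z+b}G_n(u,z')\,dz'.
\]
Let $N(U,\eps)$ be the least number of closed balls of radius $\eps$ in $\HH$ that cover $U$.

\begin{lemma}\label{lem3}
Let $Y_1,\ldots,Y_k$ be independent and log-concave, with $\E\|Y_i\|^2\le C$. Let $U\subseteq\HH$ be bounded, and suppose that $\ip u{Y_i}$ has standard deviation at least $c\sigma$ for all $u\in U$ and all $i$. Let $\Theta=U\times[-C\sigma,C\sigma]$, $0<b\le\sigma$ and $0<\eta_*\le\eta_1\le\sigma$. Put $w(\eta)=1\wedge(\eta/b)$ and
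\[
K(\eta)=\inf_{\eps>0}\{\log N(U,\eps)+\eps^2/\eta^2\}+\log(3\sigma/\eta).
\]
Then, summing over $\eta=\eta_1,\eta_1/2,\eta_1/4,\ldots$ with $\eta\ge\eta_*$,
\[
\E\sup_{\theta\in\Theta}|\nu_n(f_{\theta,0}-f_{\theta,\eta_1})|\lesssim\frac{w(\eta_*)\eta_*}{\sigma}+\sum_\eta\Big[w(\eta)\sqrt{\frac{\eta K(\eta)}{\sigma k}}+\frac{K(\eta)}k\Big].
\]
When $\eta_1=\sigma$, the same bound holds for $\E\sup_\Theta|\nu_nf_{\theta,0}|$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm2}]
By equivariance, assume that $\mu$ has mean zero. Let $s(u)$ be the standard deviation of $\ip u\cdot$ under $\mu$. Put $\sigma_0=A(r+k^{-1/2})$, where $A\ge16$ is a large constant depending only on $\alpha$. Since the loss is at most one, we may assume that $\sigma_0\le1$ and that $k$ is large.

Let $s_i(u)$ be the standard deviation of $\ip u{Y_i}$. Comparing interquartile ranges and medians by \ref{a2} and Lemma~\ref{lem2}, we get, for $u\in\Sp$,
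\begin{equation}\label{eq:compare}
s_i(u)+|\E\ip u{Y_i}|\lesssim s(u)+r,\qquad s_i(u)\ge cs(u)\ \text{ if }s(u)\ge8r .
\end{equation}
In particular, $\E\|Y_i\|^2\le C$. Also, $|\bar Q-Q|\le r$ on $\Sp\times J$.

For $\sigma\in\{1,1/2,1/4,\ldots\}$ with $\sigma\ge\sigma_0$, let $U_\sigma=\{u\in\Sp:\sigma/2<s(u)\le\sigma\}$. Let $U_+$ be the union of these $O(\log k)$ sets, and let $U_0=\Sp\setminus U_+$.

\emph{Step 1: directions of small variance.} On $U_0$, we have $s(u)<\sigma_0$. By Markov's inequality, $|Q_n(u,t)|\lesssim\mu_n|\ip u\cdot|$ for $t\in J$. By symmetrization and contraction, $\E\sup_{u\in\Sp}\big|\nu_n|\ip u\cdot|\big|\lesssim k^{-1/2}$. With \eqref{eq:compare}, this gives
\begin{equation}\label{eq:small}
\E\Lambda\lesssim r+k^{-1/2},\qquad\text{where }\Lambda=\sup_{u\in U_0,\,t\in J}(|Q_n(u,t)|+|Q(u,t)|).
\end{equation}

\emph{Step 2: the unaveraged quantiles.} Choose $C_1$ such that $|Q(u,t)|+r\le(C_1-1)s(u)$ on $U_+\times J$. For $U\subseteq U_+$, let
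\[
\delta(U)=\sup\{|G_n(u,z)|:u\in U,\ |z|\le C_1s(u)\},\qquad\delta_\sigma=\delta(U_\sigma).
\]
If $\delta=\delta(U)\le\alpha/4$, $u\in U$ and $t\in[3\alpha/4,1-3\alpha/4]$, then $Q(u,t-\delta)-r\le Q_n(u,t)\le Q(u,t+\delta)+r$. Consequently,
\begin{equation}\label{eq:invert}
|Q_n(u,t)-Q(u,t)|\le r+Cs(u)\delta(U).
\end{equation}
Changing one observation changes $\delta(U)$ by at most $1/k$. So the Efron--Stein and McDiarmid inequalities give
\begin{equation}\label{eq:conc}
\operatorname{Var}\delta(U)\le1/k,\qquad\PP[\delta(U)>\E\delta(U)+y]\le e^{-2ky^2}.
\end{equation}
Suppose that $c\sigma\le s(u)\le\sigma$ on $U$. The value $F_n(u,z)$ lies between the averages of $F_n(u,\cdot)$ over $[z-b,z]$ and $[z,z+b]$, and $\bar F(u,\cdot)$ is $C/\sigma$-Lipschitz. So Lemma~\ref{lem3}, with $\eta_*=b\le\sigma=\eta_1$, yields
\begin{equation}\label{eq:raw}
\E\delta(U)\lesssim\frac b\sigma+\sum_{b\le\eta\le\sigma}\Big[\sqrt{\frac{\eta K(\eta)}{\sigma k}}+\frac{K(\eta)}k\Big].
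\end{equation}

For $U=U_\sigma$, the choice $\eps=1$ gives $K(\eta)\lesssim\eta^{-2}$. If $\eta\sqrt p\le1$, the choice $\eps=\eta\sqrt p$ and the bound $N(\Sp,\eps)\le(3/\eps)^p$ give $K(\eta)\lesssim p\log(3/(\eta\sqrt p))$. Hence
\[
K(\eta)\lesssim\min\{\eta^{-2},p^{3/4}\eta^{-1/2}\}\le\sqrt p/\eta,\qquad\sum_\eta\sqrt{\eta K(\eta)}\lesssim p^{1/4}.
\]
Thus $\E\delta_\sigma$ is at most a constant times each of
\[
\frac b\sigma+\frac1{\sqrt{\sigma bk}}+\frac1{b^2k}\qquad\text{and}\qquad\frac b\sigma+\frac{p^{1/4}}{\sqrt{\sigma k}}+\frac{\sqrt p}{bk}.
\]
Take $b=(\sigma/k)^{1/3}$ in the first and $b=(\sigma\sqrt p/k)^{1/2}$ in the second. If $b>\sigma$, use $\delta_\sigma\le1$ instead. We get
\begin{equation}\label{eq:rawrate}
\sigma\,\E\delta_\sigma\lesssim\min\{(\sigma/k)^{1/3},\ \sigma^{1/2}p^{1/4}k^{-1/2}\},
\end{equation}
with a constant free of $A$. So $\E\delta_\sigma\le CA^{-2/3}\le\alpha/8$ for large $A$. By \eqref{eq:conc}, the event $\mathcal G=\{\delta(U_+)\le\alpha/4\}$ has probability at least $1-C/k$.

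Let $T(u,t)$ be the average of $Q(u,\cdot)$ over $[t-h,t+h]$. By Lemma~\ref{lem2}, $|T-Q|\lesssim h^2\lesssim\psi_p(k)$. If $\psi_p(k)=p^{1/4}k^{-1/2}$, the first assertion now follows from \eqref{eq:small}, \eqref{eq:invert} and the second bound in \eqref{eq:rawrate}, summed over $\sigma$.

\emph{Step 3: the gain from averaging.} Let $\psi_p(k)=k^{-2/5}$, so that $h\asymp k^{-1/5}$. Put $\sigma_1=\max\{k^{-1/5},rk^{1/5}\}$. On $\mathcal G$, by \eqref{eq:invert} and \eqref{eq:rawrate}, the scales $\sigma\le\sigma_1$ contribute to $\E\sup_u|T_n-T|$ at most
\[
r+C(\sigma_1/k)^{1/3}\lesssim r+k^{-2/5}.
\]
For $\sigma>\sigma_1$, we have $r\le\sigma k^{-1/5}$ and $\E\delta_\sigma\lesssim k^{-1/5}$. By \eqref{eq:conc}, outside an event of probability $C/k$, we have $\delta_\sigma\lesssim k^{-1/5}$ for all these $\sigma$. Then, for $u\in U_\sigma$, the four points $Q_n(u,t\pm h)$ and $\bar Q(u,t\pm h)$ lie in a subinterval of $[-C_1\sigma,C_1\sigma]$ of length $b_\sigma=C\sigma k^{-1/5}\le\sigma$.

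For any distribution function $F$ with a finite mean, $\int_a^1F^{-1}=\min_z\{(1-a)z+\int_z^\infty(1-F)\}$, and the minimum is attained at $F^{-1}(a)$. Apply this to $F_n$ and $\bar F$ with $a=t\pm h$. Suppressing $u$, we get
\begin{equation}\label{eq:cvar}
-\int_{Q_n(t-h)}^{\bar Q(t+h)}G_n\ \le\ \int_{t-h}^{t+h}(Q_n-\bar Q)\ \le\ -\int_{\bar Q(t-h)}^{Q_n(t+h)}G_n .
\end{equation}
Let $\Gamma_\sigma(b)$ be the supremum of $|\int_z^{z+b}G_n(u,\cdot)|$ over $u\in U_\sigma$ and $|z|\le C_1\sigma$. For $b\le\sigma$, apply Lemma~\ref{lem3} with $K(\eta)\lesssim\eta^{-2}$ and $\eta_*=(b\sigma/k)^{1/4}\le\sigma$. This gives
\[
\frac{\E\Gamma_\sigma(b)}b\lesssim\frac{\eta_*^2}{b\sigma}+\frac1{\sqrt{\sigma k}}\sum_\eta\min\Big\{\frac1{\sqrt\eta},\frac{\sqrt\eta}b\Big\}+\frac1{\eta_*^2k}\lesssim\frac1{\sqrt{b\sigma k}} .
\]
So $\Gamma_\sigma^*=\sum_{j\ge0}\Gamma_\sigma(2^{-j}b_\sigma)$ satisfies $\E\Gamma^*_\sigma\lesssim k^{-3/5}$. By the binary expansion of the length of an interval, both outer terms of \eqref{eq:cvar} are at most $\Gamma^*_\sigma$ in absolute value. Hence $|T_n-T|\le r+\Gamma_\sigma^*/(2h)$ on $U_\sigma$. Changing one observation changes $\Gamma_\sigma^*$ by at most $2b_\sigma/k$, so its standard deviation is at most $2b_\sigma/\sqrt k$. Therefore,
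\[
\frac1h\E\max_\sigma\Gamma_\sigma^*\le\frac1h\max_\sigma\E\Gamma^*_\sigma+\sum_\sigma\frac{2b_\sigma}{h\sqrt k}\lesssim k^{-2/5}.
\]
This proves the first assertion.

\emph{Step 4: the region.} We use the floating body theorem: for a symmetric log-concave distribution on a Euclidean space and $q>1/2$, the map $u\mapsto Q(u,q)$ is convex (Meyer and Reisner (1991), Bobkov (2010)). Convexity involves only two dimensional projections, so it holds on $\HH$. The map is positively homogeneous and bounded on $\Sp$, and $D=\{y:\ip uy\le Q(u,q)\text{ for all }u\}$. By the Hahn--Banach theorem,
\begin{equation}\label{eq:support}
\sup_{y\in D}\ip uy=Q(u,q)\qquad(u\in\HH).
\end{equation}
Let $e=\sup_{u\in\Sp}|T_n(u,q)-Q(u,q)|$. Then $D\subseteq\mathcal D(e)$, and \eqref{eq:support} gives $\hat\eps\le e$. The support function of $\widehat D_n$ is within $\hat\eps+1/k$ of $T_n(\cdot,q)$ on $\Sp$. The Hausdorff distance between bounded closed convex sets is the uniform distance between their support functions. So $d_H(\widehat D_n,D)\le2e+1/k$.
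\end{proof}

We keep the notation of this proof, and write $Q(u)=Q(u,q)$. The next lemma is required for Theorem~\ref{thm3}.

\begin{lemma}\label{lem4}
Let $\mu$ be log-concave with mean zero. If $s\ge s_0>0$ on the segment joining $u$ and $v$, then $Q(u)+Q(v)-2Q((u+v)/2)\lesssim s(u-v)^2/s_0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Let $\sigma_*=\sup_\Sp s$ and $M=\sup_\Sp Q$. By \ref{a3}, Lemma~\ref{lem2} and \eqref{eq:support}, we have $R=2Q$, $Q\asymp s$, $M\asymp\sigma_*$ and $\Delta=2M$. If $U_+=\emptyset$, the result follows from \eqref{eq:small}. Otherwise $\sigma_*>\sigma_0/2$, and $M\ge2k^{-1/2}$ for large $A$. Let
\[
V(\gamma)=\{u\in U_+:Q(u)\ge M-\gamma\}.
\]

We first show that these sets are nearly finite dimensional. Let $k^{-1/2}\le\gamma\le M/2$ and $u,v\in V(\gamma)$. Then $s(u),s(v)\ge c_0\sigma_*$ for a constant $c_0$. If $s(u-v)\le c_0\sigma_*/2$, Lemma~\ref{lem4} gives
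\[
M-\gamma-Cs(u-v)^2/\sigma_*\le Q\Big(\frac{u+v}2\Big)\le M\Big\|\frac{u+v}2\Big\|\le M\Big(1-\frac{\|u-v\|^2}8\Big).
\]
So $\|u-v\|^2\le C_2s(u-v)^2/\sigma_*^2+C_2\gamma/\sigma_*$. For large $C_2$, this also holds when $s(u-v)>c_0\sigma_*/2$, because $\|u-v\|\le2$.

Let $\Pi$ project onto the eigenvectors of the covariance of $\mu$ whose eigenvalues exceed $\sigma_*^2/(2C_2)$. By the trace bound, its rank $m$ is at most $2C_2/\sigma_*^2$. Since $s(y)^2\le\sigma_*^2\|\Pi y\|^2+\sigma_*^2\|y\|^2/(2C_2)$, we obtain
\[
\|u-v\|^2\lesssim\|\Pi(u-v)\|^2+\gamma/\sigma_* .
\]
Taking a maximal $\eps$-separated subset of $\Pi V(\gamma)$, we conclude that, for $0<\eps\le1$,
\begin{equation}\label{eq:cover}
N\big(V(\gamma),\,C(\eps^2+\gamma/\sigma_*)^{1/2}\big)\le(3/\eps)^m .
\end{equation}
The choice $\eps=\eta/\sigma_*$ gives $K(\eta)\lesssim\sigma_*^{-2}\log(3\sigma_*/\eta)+\gamma/(\sigma_*\eta^2)$. Apply \eqref{eq:raw} with $\sigma=\sigma_*$ and $b=(\gamma/k)^{1/3}$, which lies in $[k^{-1/2},\sigma_*]$ for large $A$. Then
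\begin{equation}\label{eq:local}
\sigma_*\E\delta(V(\gamma))\lesssim b+\frac1{\sqrt k}+\sqrt{\frac\gamma{bk}}+\frac{\log^2(3\sigma_*\sqrt k)}{\sigma_*k}+\frac\gamma{b^2k}\lesssim\Big(\frac\gamma k\Big)^{1/3}.
\end{equation}

Let $\gamma_j=2^{-j}M$ for $0\le j\le j_*$, where $k^{-1/2}\le\gamma_{j_*}<2k^{-1/2}$. Note that $V(\gamma_0)=U_+$. Put $E_0=\sum_{\sigma<2\sigma_*}\sigma\delta_\sigma$, and $E_j=\sigma_*\delta(V(\gamma_j))$ for $j\ge1$. By \eqref{eq:conc}, \eqref{eq:rawrate} and \eqref{eq:local}, $\E E_j^2\lesssim(\gamma_j/k)^{2/3}$. Hence
\[
\Xi=r+\Lambda+\gamma_{j_*}+E_{j_*}+\sum_{j\le j_*}E_j^2/\gamma_j\qquad\text{satisfies}\qquad\E\Xi\lesssim r+k^{-1/2}.
\]
On $\mathcal G$, \eqref{eq:invert} gives $|R_n-R|\le2r+CE_j$ on $V(\gamma_j)$. On $V(\gamma_j)\setminus V(\gamma_{j+1})$, we have $\Delta-R>\gamma_j$, while $CE_j\le\gamma_j/2+C^2E_j^2/(2\gamma_j)$. On $U_0$, we have $|R_n-R|\le2\Lambda$. So, on $\mathcal G$,
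\begin{equation}\label{eq:peel}
|R_n(u)-R(u)|\le\tfrac12(\Delta-R(u))+C\Xi\qquad\text{for all }u\in\Sp .
\end{equation}
This implies $|\widehat\Delta_n-\Delta|\le C\Xi$, which completes the proof.
\end{proof}

\begin{lemma}\label{lem5}
Under the assumptions of Theorem~\ref{thm4}, let $L\ge1$ and $a_n\to0$, and let $\theta_*$ be one of the four points $(\pm u_*,\pm M)$. Then
\[
\sup\{|G_n(\theta)-G_n(\theta_*)|:\theta\in V(Lk^{-1/2})\times\R,\ \|\theta-\theta_*\|\le a_n\}=o_P(k^{-1/2}).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm4}]
By \eqref{eq:peel} and Theorem~\ref{thm3}, $\Delta-R(u_n)=O_P(k^{-1/2})$. As the support function of the compact set $D$, the map $Q$ is weakly continuous on the unit ball. A weak limit of a maximizing sequence is therefore a maximizer. It has norm one, so the convergence holds in norm. By \ref{a4}, there are signs $\iota_n$ with $\|u_n-\iota_nu_*\|\stackrel P\to0$.

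Let $t\in\{\alpha,q\}$, $z_n=Q_n(u_n,t)$ and $\theta_n=(\iota_nu_*,Q(u_*,t))$. By \eqref{eq:invert} and \eqref{eq:rawrate}, $(u_n,z_n)-\theta_n\stackrel P\to0$. We have $F_n(u_n,z_n-1/k)<t\le F_n(u_n,z_n)$. Near these points, $|\bar F-F|=O(r)$ by \ref{a2}. So Lemma~\ref{lem5} gives
\[
F(u_n,z_n)=t-G_n(\theta_n)+o_P(k^{-1/2}).
\]
Quantiles are continuous in $u$, and the functions $Q'(u,\cdot)$ are uniformly Lipschitz. Together with symmetry, this gives $Q'(u_n,t)\stackrel P\to Q'(u_*,q)$. Apply $Q(u_n,\cdot)$ to the last display, and subtract the results for the two values of $t$. We get
\[
R_n(u_n)-R(u_n)=-Q'(u_*,q)S_n+o_P(k^{-1/2}),\qquad S_n=\nu_n(\{y:|\ip{u_*}y|\le M\}).
\]
The same expansion holds with $u_*$ in place of $u_n$. Since $R_n(u_*)\le\widehat\Delta_n\le R_n(u_n)+1/k$ and $R(u_n)\le\Delta=R(u_*)$, it holds for $\widehat\Delta_n-\Delta$ too. By Lindeberg's theorem, $\sqrt kS_n\stackrel d\to N(0,2\alpha(1-2\alpha))$.

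Finally, by \eqref{eq:invert} and \eqref{eq:rawrate}, the sample quantiles in $\hat\tau^2$ have errors $O_P(k^{-1/3})=o_P(h')$. Hence $\hat\tau^2\stackrel P\to\tau^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro1}]
The $m$ neighborhoods are eventually disjoint, so the standardized errors converge jointly to $N(0,I_m)$. If the diameters are equal, $\mathcal T_n$ is the squared distance of this vector from the line spanned by $(\sqrt{k_j}/\hat\tau_j)_j$. Replacing $\hat\tau_j$ by $\tau_j$ changes it by $o_P(1)$, and the limit is $\chi^2_{m-1}$. If they are unequal, $\mathcal T_n/\min_jk_j$ is bounded away from zero in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm5}]
\emph{Upper bounds.} Only those $t$ with $n\varphi(t)\ge1$ matter. The number of covariates within distance $t$ of $x$ is below $n\varphi(t)/2$ with probability at most $4/(n\varphi(t))\le4\psi_p(n\varphi(t))$. Otherwise, the chosen $k$ satisfies $r+\psi_p(k)\le t+2\psi_p(n\varphi(t))$. Now apply Theorem~\ref{thm2}. For the diameter, use $\psi_1$ and Theorem~\ref{thm3}.

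\emph{Lower bounds.} Let $r_0=e_n(p)/2$, and define $\kappa>1$ by $\psi_p(\kappa)=r_0$. Since $r_0+\psi_p(n\varphi(r_0))\ge2r_0$, we have $n\varphi(r_0)\le\kappa$. Put $\lambda(x')=(1-d(x',x)/r_0)_+$, and let $c_1$ be a small constant.

First let $Y=v(X)\zeta e$ for a unit vector $e$, where either $v=1/2$ or $v=1/2+c_1\kappa^{-1/2}\lambda$. Both models belong to $\mathcal P$, because $\kappa^{-1/2}\le r_0$. The Kullback--Leibler divergence between the samples is at most $Cc_1^2$, and both the diameters and the regions differ by at least $cc_1\kappa^{-1/2}$. By Le Cam's two point bound, both risks are at least $c\kappa^{-1/2}$. Applied with $\psi_1$ in place of $\psi_p$, this proves the lower bound for the diameter.

Let $m=\min\{p-1,\lfloor\kappa^{2/5}\rfloor\}$. If $m$ is below a large constant $m_0$, then $r_0\lesssim\kappa^{-1/2}$, and the bound for the region follows too. So let $m\ge m_0$, and put
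\[
\beta=m^{-1/2},\qquad a=c_1m^{3/4}\kappa^{-1/2}.
\]
Then $a\le c_1\beta$, $\ cc_1r_0\le a\beta\le c_1r_0$ and $\kappa a^2\beta=c_1^2m$.

\emph{The base distribution.} Under $P_0$, let $W\sim N(0,I_m)$, and let $Z$ be independent of $W$ with density $f\propto e^{-\Omega}$, where
\[
\Omega(z)=z^2/2+\sqrt{\beta^2+(z-t_0)^2}+\sqrt{\beta^2+(z+t_0)^2}.
\]
The function $\Omega(z)-z^2/2$ is even, convex and $2$-Lipschitz. So $ce^{-z^2/2-2|z|}\le f(z)\le Ce^{-z^2/2}$ for every $t_0\ge0$. The $q$-quantile of $Z+\beta W_1$ thus lies in $[c,C]$, and it is continuous in $t_0$. By the intermediate value theorem, we can choose $t_0$ equal to this quantile. Note that $\Omega''\ge1/(3\beta)$ within distance $\beta$ of $\pm t_0$.

\emph{The alternatives.} Fix a smooth even $g:\R\to[0,1]$, supported in $[-1,1]$, with $g(0)=1$. Let $g_0(z)=g((z-t_0)/\beta)-g((z+t_0)/\beta)$. For a unit vector $\theta\in\R^m$, let the conditional distribution of $(Z,W)$ given $X=x'$ have density
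\[
1+a\lambda(x')g_0(z)\sin\ip\theta w
\]
with respect to $P_0$. Set $Y=c_2(Z,\beta W)\in\R^{m+1}\subseteq\HH$, where the constant $c_2$ makes the trace at most one.

This distribution is symmetric, because $g_0$ and the sine are odd. The Hessian form of the logarithm of the displayed factor, evaluated at $(\dot z,\dot w)$, is at most $Ca(\dot z^2/\beta^2+\|\dot w\|^2)$. It vanishes unless $z$ is within $\beta$ of $\pm t_0$. Since $a\le c_1\beta$, it is dominated by $\Omega''\dot z^2+\|\dot w\|^2$, and \ref{a1} holds. The total variation distance between the distributions at $x'$ and $x$ is at most
\[
Ca\beta(1-\lambda(x'))\le Cc_1\min\{d(x',x),1\}.
\]
By Lemma~\ref{lem2}, \ref{a2} holds for small $c_1$.

\emph{Separation.} Let $\theta'$ be the true parameter, and let $\gamma=\ip\theta{\theta'}$. Given $X=x$,
\[
\PP_{\theta'}[Z+\beta\ip\theta W>t_0]-\alpha=a\int g_0(z)\,I\Big(\gamma,\frac{t_0-z}\beta\Big)f(z)\,dz,
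\]
where $I(\gamma,y)=e^{-(1-\gamma^2)/2}\,\E[\sin(\gamma\zeta)\I(\zeta>y)]$. The two bumps of $g_0$ have the same mass under $f$, of order $\beta$. For $|y|\le1$, we have $I(1,y)\ge\E[\sin(\zeta)\I(\zeta>1)]>0.1$. On the bump at $-t_0$, we have $y\ge2t_0/\beta-1$, so $|I(1,y)|<0.05$ if $m_0$ is large. The displayed difference is therefore at least $ca\beta$ when $\theta'=\theta$. In general, its absolute value is at most $Ca\beta|\gamma|$, because $|I(\gamma,y)|\le|\gamma|$.

The variable $Z+\beta\ip\theta W$ has standard deviation of order one. By Lemma~\ref{lem2}, there is a constant $\gamma_0>0$ such that its $q$-quantiles under $\theta$ and $\theta'$ differ by at least $ca\beta$ whenever $|\gamma|\le\gamma_0$. By \eqref{eq:support} in the direction $(1,\theta)/\sqrt2$, the two regions are then at Hausdorff distance at least $ca\beta$.

Hoeffding's inequality for random sign vectors shows that there are $e^{cm}$ unit vectors whose inner products are at most $\gamma_0$ in absolute value. The Kullback--Leibler divergence of each sample distribution from that under $P_0$ is at most
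\[
n\varphi(r_0)\,a^2\int g_0^2f\lesssim\kappa a^2\beta=c_1^2m.
\]
For small $c_1$ and large $m_0$, Fano's inequality bounds the risk below by a constant multiple of $a\beta$, and hence of $e_n(p)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop1}]
Take a nonzero odd smooth $g_1$ with compact support. The function $H(w)=\E[g_1(\zeta)\I(\zeta\ge-w)]$ is even and not constant. Choose an even smooth $g_2$ with compact support such that $\E g_2(\zeta)=0$ and $\E[g_2(\zeta)H(\zeta)]\ne0$. Let $P_0$ be the standard normal distribution of $(Z,W)\in\R\times\R^m$. For $1\le j\le m$, let $P_j$ have density $1+\eps g_1(z)g_2(w_j)$ with respect to $P_0$. For a small fixed $\eps$, the distribution of $Y=(Z,W/\sqrt m)/\sqrt2$ satisfies \ref{a1} under each of these.

Under $P_j$, both $Z$ and $W_j$ are standard normal, but $\PP[Z+W_j\ge0]\ne1/2$. So no point of the plane has depth $1/2$ or more with respect to $(Z,W_j)$. By Lemma~\ref{lem1}, the maximal depth is some $\alpha_0<1/2$, which does not depend on $j$ or $m$. Projection cannot decrease depth. Hence, for $\alpha\in(\alpha_0,1/2)$, $\Delta(\alpha)=0$ under $P_j$, while it is a positive constant under $P_0$.

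The $\chi^2$ divergence of $m^{-1}\sum_jP_j^{\otimes n}$ from $P_0^{\otimes n}$ is at most $(1+C\eps^2)^n/m$, because the cross terms vanish. For each $n$, this tends to zero as $m\to\infty$. Le Cam's bound completes the proof.
\end{proof}

\appendix
\section{Additional mathematical details}\label{sec:A}

\begin{proof}[Proof of Lemma~\ref{lem1}]
By Prokhorov's and Mazur's theorems, there is a compact convex set $S$ with $\lambda_n(S)>1-\alpha/2$ for all $n$. If $\operatorname{dist}(y_n,S)>\eps_n(1+\max_S\|v\|)$, then for some $u$ the set in the statement misses $S$, and so has mass below $\alpha/2$. Hence $\operatorname{dist}(y_n,S)\to0$, and a subsequence converges to some $y$.

Fix $u\in\Sp$ and $\delta>0$. Along the subsequence, the set in the statement is eventually contained in the closed set $\{v:\ip u{v-y}\ge-\delta(1+\|v\|)\}$. By the portmanteau theorem, this set has $\mu$-measure at least $\alpha$. Letting $\delta\downarrow0$ gives $y\in D(\alpha)$.
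\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem2}]
The density $f$ satisfies $f\le1/s$ and $f(Q(1/2))\ge1/(\sqrt{12}s)$, and $f\circ Q$ is concave on $(0,1)$; see Bobkov and Ledoux (2019, Appendix B). So, on the stated interval, $f\circ Q$ lies in $[c/s,1/s]$ and is $C/s$-Lipschitz. The claims follow from $Q'=1/(f\circ Q)$ and Chebyshev's inequality.
\end{proof}

The proof of Lemma~\ref{lem3} uses Gaussian perturbations of the direction together with the variational formula for entropy. This device appears in Catoni and Giulini (2017), and it was applied to directional medians of Gaussian data in Minasyan and Zhivotovskiy (2023). Combining such bounds with chaining goes back to Audibert and Bousquet (2007). We need two auxiliary results, of which the second is standard.

\begin{lemma}\label{lem6}
Let $Y$ be log-concave with $\E\|Y\|^2\le C$, and let $Z=\ip uY$ have standard deviation $s>0$. For every interval $I$ and every $L\ge1$, $\PP[Z\in I,\ \ell(Y)\ge L]\lesssim|I|/(sL^4)$.
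\end{lemma}

\begin{proof}
Choose a constant $L_1$ with $\PP[\|Y\|\le L_1]\ge1/2$. For bounded $L$, the claim follows from Lemma~\ref{lem2}. So it suffices to bound $\PP[Z\in I,\|Y\|>L]$ for $L\ge2L_1$. By projecting onto increasing subspaces containing $u$, we may assume that $Y$ has a log-concave density on a finite dimensional affine space.

For a Borel set $S$, let $f_S$ be the density of $I\mapsto\PP[Z\in I,Y\in S]$ obtained by integrating over the slices $\{Z=z\}$. Let $S_1=\{\|y\|\le L_1\}$, $S_2=\{\|y\|>L\}$ and $S_3=\{\|y\|>L/4\}$. Then $(S_1+S_2)/2\subseteq S_3$. The Pr\'ekopa--Leindler inequality on parallel slices, and the bound $f_{S_1}\le1/s$, give
\[
f_{S_3}\Big(\frac{z+z'}2\Big)\ge\sqrt{f_{S_2}(z)f_{S_1}(z')}\ge\sqrt{sf_{S_2}(z)}\;f_{S_1}(z').
\]
Integrating over $z'$, we get $\sqrt{sf_{S_2}(z)}\le4\PP[Y\in S_3]\lesssim L^{-2}$.
\end{proof}

\begin{lemma}\label{lem7}
Let $g(\xi,y)$ be measurable with $|g|\le1$. Let $\pi$ and $\pi_\theta$ be probability measures in $\xi$ such that $\mathrm{KL}(\pi_\theta,\pi)\le K$ and $\iint g^2\,d\bar\mu\,d\pi_\theta\le v$ for all $\theta$, where $K\ge1$. Then
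\[
\E\sup_\theta\Big|\int\nu_ng(\xi,\cdot)\,\pi_\theta(d\xi)\Big|\lesssim\sqrt{vK/k}+K/k .
\]
\end{lemma}

\begin{proof}
For $0<\lambda\le1$, let $Z_\pm=\int\exp\{\pm\lambda k\,\nu_ng(\xi,\cdot)-\lambda^2k\,\bar\mu g^2(\xi,\cdot)\}\,\pi(d\xi)$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we have $\E Z_\pm\le1$. By the Donsker--Varadhan inequality, the supremum is at most $\lambda v+(K+\log(Z_++Z_-))/(\lambda k)$. Take expectations, use Jensen's inequality, and put $\lambda=1\wedge\sqrt{K/(kv)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem3}]
Let $\chi_a(z)=\E\chi(z+a\zeta)$. We first check that
\begin{equation}\label{eq:bump}
|\chi(z)-\chi_a(z)|\le B_a(z):=\Big(1\wedge\frac ab\Big)\Big[e^{-z^2/(2a^2)}+e^{-(z-b)^2/(2a^2)}\Big].
\end{equation}
For $a\le b$, write $\chi(z)=1+((z-b)_+-z_+)/b$, and use $0\le\E(z+a\zeta)_+-z_+\le ae^{-z^2/(2a^2)}$. For $a>b$, note that $\chi$ is an average of the indicators $\I(z\le t)$ over $t\in[0,b]$. The left side is thus at most $\frac12\sup_{0\le t\le b}e^{-(z-t)^2/(2a^2)}\le B_a(z)$. Direct integration also gives
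\begin{equation}\label{eq:dom}
B_a(z)\le\sqrt2\,\E B_a(z+a\zeta).
\end{equation}

Let $Z_i=\ip u{Y_i}-z$ and $\ell_i=\ell(Y_i)$, where $u\in U$ and $z\in\R$. Splitting according to $2^j\le\ell_i<2^{j+1}$ and using Lemma~\ref{lem6}, we get
\[
\E\big[\ell_i^2e^{-Z_i^2/(8\eta^2\ell_i^2)}\big]\lesssim\sum_{j\ge0}4^j\,\frac{2^j\eta}{16^j\sigma}\lesssim\frac\eta\sigma .
\]
Let $a$ be $\eta\ell_i$ or $\sqrt3\eta\ell_i$. Then $1\wedge(a/b)\le2\ell_iw(\eta)$, and the mean over $\zeta$ of $e^{-(t+\eta\ell_i\zeta)^2/(2a^2)}$ is at most $e^{-t^2/(8\eta^2\ell_i^2)}$. Therefore,
\begin{equation}\label{eq:mass}
\E\,B_a(Z_i+\eta\ell_i\zeta)^l\lesssim w(\eta)^l\,\eta/\sigma,\qquad l=1,2 .
\end{equation}

Write $\tilde y=(y,-1)\in\HH\times\R$, so that $\ip\theta{\tilde y}=\ip uy-z$ and $\|\tilde y\|=\ell(y)$. Fix an orthonormal basis of $\HH\times\R$. Let $\pi_{\theta,\eta}$ be the distribution of a sequence $\xi$ with independent $N(\theta_j,\eta^2)$ coordinates. Under it, the series $\ip\xi{\tilde y}=\sum_j\xi_j\tilde y_j$ converges almost surely, and is distributed as $\ip\theta{\tilde y}+\eta\ell(y)\zeta$.

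Take the centers of an $\eps$-cover of $U$, and a grid of mesh $\eta$ in $[-C\sigma,C\sigma]$. Let $\pi$ be the uniform mixture of the $\pi_{\theta',\eta}$ over the resulting pairs $\theta'$. We have $\mathrm{KL}(\pi_{\theta,\eta},\pi_{\theta',\eta})=\|\theta-\theta'\|^2/(2\eta^2)$, and mixing adds at most the logarithm of the number of pairs. For a nearly optimal $\eps$, this gives $\mathrm{KL}(\pi_{\theta,\eta},\pi)\lesssim K(\eta)$ for all $\theta\in\Theta$.

The difference $f_{\theta,\eta}-f_{\theta,2\eta}$ is the $\pi_{\theta,\eta}$-average of
\[
g(\xi,y)=(\chi-\chi_{\sqrt3\eta\ell(y)})(\ip\xi{\tilde y}).
\]
By \eqref{eq:bump} and \eqref{eq:mass}, Lemma~\ref{lem7} applies with $v=Cw(\eta)^2\eta/\sigma$. So $\E\sup_\theta|\nu_n(f_{\theta,\eta}-f_{\theta,2\eta})|$ is at most a constant times the term with index $\eta$ in the statement.

These differences telescope down to the last level $\eta\in[\eta_*,2\eta_*)$. At that level, \eqref{eq:bump} and \eqref{eq:dom} give $|f_{\theta,0}-f_{\theta,\eta}|\le\sqrt2H_\theta$, where $H_\theta(y)$ is the $\pi_{\theta,\eta}$-average of $B_{\eta\ell(y)}(\ip\xi{\tilde y})$. Hence
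\[
|\nu_n(f_{\theta,0}-f_{\theta,\eta})|\le\sqrt2\,(2\bar\mu H_\theta+|\nu_nH_\theta|).
\]
By \eqref{eq:mass}, $\bar\mu H_\theta\lesssim w(\eta_*)\eta_*/\sigma$. Lemma~\ref{lem7}, applied to $B/2$, bounds $\E\sup_\theta|\nu_nH_\theta|$ by a constant times the last term of the sum. This proves the first claim.

For the second claim, apply Lemma~\ref{lem7} to $g=\chi(\ip\xi{\tilde y})$, with $\eta=\sigma$ and $v=1$. Since $w(\sigma)=1$, this bounds $\E\sup_\theta|\nu_nf_{\theta,\sigma}|$ by a constant times the first term of the sum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem4}]
Let $Y\sim\mu$. By adding a small independent Gaussian vector to $(\ip uY,\ip vY)$ and passing to the limit, we may assume that this pair has a smooth positive log-concave density with rapidly decreasing derivatives. Let $Z$ and $W$ be linearly independent linear combinations of the pair, and let $y(\eps)$ be the $q$-quantile of $Z+\eps W$. It suffices to prove that
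\[
y''(0)\lesssim\operatorname{Var}(W)/\operatorname{Var}(Z)^{1/2},
\]
and then to integrate along the segment. By the positive homogeneity of quantiles, adding a multiple of $Z$ to $W$ does not change $y''(0)$. After doing so and rescaling, we may assume that $(Z,W)$ has identity covariance. Its density then satisfies $f(z,w)\le Ce^{-c(|z|+|w|)}$ with universal constants (Kim and Samworth (2016, Theorem 2(a))).

Let $y=y(0)$ and $f_Z(y)=\int f(y,w)\,dw$, which is at least $c$ by Lemma~\ref{lem2}. Differentiating the identity $\PP[Z+\eps W\le y(\eps)]=q$ twice gives
\[
\bar w:=y'(0)=\frac{\int wf(y,w)\,dw}{f_Z(y)},\qquad y''(0)=-\frac{\int(w-\bar w)^2\partial_zf(y,w)\,dw}{f_Z(y)} .
\]
In particular, $|\bar w|\le C$.

The density of $Z$ is at most one, so $\PP[Z\ge y+\alpha/2]\ge\alpha/2$. At least half of this mass lies in the disc of squared radius $8/\alpha$ about the origin. So there is a point $(z_0,w_0)$ with $z_0-y\ge\alpha/2$, $|w_0|\le C$ and $f(z_0,w_0)\ge c$. By the concavity of $\log f$, at every point $(y,w)$,
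\[
(z_0-y)\,\partial_zf+(w_0-w)\,\partial_wf\ge f\log\frac{f(z_0,w_0)}f\ge-Cf .
\]
Substituting this, and integrating by parts in $w$, we obtain
\[
y''(0)\le\frac1{(z_0-y)f_Z(y)}\int\Big[C(w-\bar w)^2-\partial_w\big\{(w-\bar w)^2(w_0-w)\big\}\Big]f(y,w)\,dw\le C .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem5}]
In this proof, constants may also depend on $\mu$ and $L$. Let $V=V(Lk^{-1/2})$, and fix $\eps\in(0,1)$. By \ref{a4} and \eqref{eq:compare}, there is an orthogonal projection $\Pi'$ of finite rank such that $\E\|(I-\Pi')Y_i\|^2\le\eps^4$ for all $i$ and all large $n$. Let $\Psi=\Pi'+\eps^{-2}(I-\Pi')$. Then $\ip u{Y_i}=\ip{\Psi^{-1}u}{\Psi Y_i}$, and $\E\|\Psi Y_i\|^2\le C$ with $C$ free of $\eps$. We apply Lemma~\ref{lem3} to the observations $\Psi Y_i$ and the set $\Psi^{-1}V$, with $\sigma=\sigma_*$ and $b=\eta_*=\eps k^{-1/2}$. We continue to index the functions by $\theta=(u,z)$.

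The image under $\Psi^{-1}$ of a ball of radius $t$ is covered by $C_\eps$ balls of radius $2\eps^2t$. So \eqref{eq:cover} gives
\[
K(\eta)\lesssim C_\eps\log(3/\eta)+\eps^4k^{-1/2}\eta^{-2}.
\]
Consequently,
\[
\sqrt k\;\E\sup_\theta|\nu_n(f_{\theta,0}-f_{\theta,\eta_1})|\lesssim\eps+C_\eps\sqrt{\eta_1\log(3/\eta_1)}+o(1).
\]
Fix $\eta_1$ so small that the middle term is at most $\eps$. For each $i$, the value of $f_{\theta,\eta_1}$ at the $i$th observation is a $1/\eta_1$-Lipschitz function of $\ip u{Y_i}-z$. Symmetrization and contraction give
\[
\sqrt k\;\E\sup_{\|\theta-\theta_*\|\le a_n+b}|\nu_n(f_{\theta,\eta_1}-f_{\theta_*,\eta_1})|\lesssim(a_n+b)/\eta_1\to0 .
\]
Finally, $\nu_nf_{(u,z-b),0}-Cb\le G_n(u,z)\le\nu_nf_{(u,z),0}+Cb$ for $u\in V$. So, for large $n$, the supremum in the lemma has expectation at most $C\eps k^{-1/2}$. Since $\eps$ is arbitrary, the proof is complete.
\end{proof}

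\section*{References}
\small
\begin{description}[font=\normalfont,itemsep=0pt]
\item Anderson, J. and Rademacher, L. (2020). Efficiency of the floating body as a robust measure of dispersion. \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms}.
\item Audibert, J.-Y. and Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. \emph{J. Mach. Learn. Res.} 8.
\item Bali, J. L., Boente, G., Tyler, D. E. and Wang, J.-L. (2011). Robust functional principal components: a projection-pursuit approach. \emph{Ann. Statist.} 39.
\item Bartl, D. and Mendelson, S. (2023). Empirical approximation of the gaussian distribution in $\R^d$. arXiv:2309.02013.
\item Bobkov, S. G. (2010). Convex bodies and norms associated to convex measures. \emph{Probab. Theory Related Fields} 147.
\item Bobkov, S. G. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.} 261.
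\item Brunel, V.-E. (2019). Concentration of the empirical level sets of Tukey's halfspace depth. \emph{Probab. Theory Related Fields} 173.
\item Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.
\item Chakraborty, A. and Chaudhuri, P. (2014). On data depth in infinite dimensional spaces. \emph{Ann. Inst. Statist. Math.} 66.
\item Chowdhury, J. and Chaudhuri, P. (2017). Depth based inference on conditional distribution with infinite dimensional data. arXiv:1707.06578.
\item Cuesta-Albertos, J. A. and Nieto-Reyes, A. (2008). The random Tukey depth. \emph{Comput. Statist. Data Anal.} 52.
\item Dutta, S., Ghosh, A. K. and Chaudhuri, P. (2011). Some intriguing properties of Tukey's half-space depth. \emph{Bernoulli} 17.
\item Gnettner, F., Yeon, H. and Kokoszka, P. (2026). Dimension-invariant uniform consistency of the empirical spatial distribution function and its associated spatial depth estimator. arXiv:2607.16092.
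\item Kim, A. K. H. and Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.} 44.
\item Koltchinskii, V. and Panchenko, D. (2002). Empirical margin distributions and bounding the generalization error of combined classifiers. \emph{Ann. Statist.} 30.
\item Kuelbs, J. and Zinn, J. (2013). Concerns with functional depth. arXiv:1310.0045.
\item Kuelbs, J. and Zinn, J. (2016). Limit theorems for quantile and depth regions for stochastic processes. In \emph{High Dimensional Probability VII}.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Li, G. and Chen, Z. (1985). Projection-pursuit approach to robust dispersion matrices and principal components. \emph{J. Amer. Statist. Assoc.} 80.
\item Meyer, M. and Reisner, S. (1991). Characterizations of affinely-rotation-invariant log-concave measures by section-centroid location. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1469.
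\item Minasyan, A. and Zhivotovskiy, N. (2023). Statistically optimal robust mean and covariance estimation for anisotropic Gaussians. arXiv:2301.09024.
\item Minsker, S. and Shen, Y. (2024). Improved performance guarantees for Tukey's median. arXiv:2410.00219.
\item Tukey, J. W. (1975). Mathematics and the picturing of data. \emph{Proc. International Congress of Mathematicians}, Vol. 2.
\item Yeon, H., Dai, X. and Lopez-Pintado, S. (2023). Regularized halfspace depth for functional data. arXiv:2311.07034.
\end{description}

\end{document}
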